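\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Efficient Low-Rank Matrix Prediction with Polylogarithmic Regret\\ for Columns in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m\times n$ matrix of rank $r$ has about $r(m+n)$ parameters, and in exponential time its entries can be predicted online with square-loss regret $\tilde O(r(m+n))$. The efficient algorithm of \citet{HKS} has regret $\tilde O(\sqrt{r(m+n)T})$ after $T$ rounds. Known efficient methods with the faster rate need the observed entries to be well spread. We give a polynomial-time algorithm with expected regret $\tilde O(r(m+n))$ for \emph{every} bounded matrix and \emph{every} pattern of requested entries, assuming only that the columns arrive one at a time in random order. If the matrix has rank $r$, the algorithm predicts to within $\varepsilon$ in all but $O(r(m+n)\log^4(mn/\varepsilon))$ rounds in expectation, and it attains the corresponding rate at every noise level. No incoherence or condition number enters these bounds. The guarantees for matrices of rank $r$ extend to arbitrary linear measurements of the columns, and to adaptive adversaries whose column factors are randomly perturbed. They yield efficient algorithms with near-optimal sample complexity for matrix completion and for multi-task regression under arbitrary sampling distributions. The algorithm maintains an ellipsoid, which it contracts along the measured directions and dilates along the latest estimate.
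\end{abstract}

\section{Introduction}

In online matrix prediction, a learner is asked for entries of an unknown $m\times n$ matrix and sees each true value after answering. In collaborative filtering, for instance, rows are items and columns are users, and one hopes that the matrix is close to having a small rank $r$. The learner's regret is its total loss over $T$ rounds minus the loss of a matrix of rank $r$.

\citet{HKS} gave an efficient algorithm for all classes of $(\beta,\tau)$-decomposable matrices. For bounded matrices of rank $r$ its regret is $\tilde O(\sqrt{r(m+n)T})$, whichever entries are requested. \citet{Christiano} and \citet{MHT} removed a logarithmic factor from bounds of this kind. For general Lipschitz losses this rate is optimal. For the square loss it is far from optimal, since exponential weights over a net of the rank-$r$ matrices has regret $\tilde O(r(m+n))$. The difference is largest when the noise is small. With unlimited time, accuracy $\varepsilon$ costs a factor $\log(1/\varepsilon)$ in the number of observations, whereas the efficient guarantees pay a power of $1/\varepsilon$. A better analysis of the same relaxation cannot help, because \emph{no} learner has small square-loss regret against a whole decomposability class (Theorem~\ref{thm:convex}).

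Can an efficient learner obtain the fast rate and still allow arbitrary patterns of entries? We show that it can, provided the columns arrive one at a time in random order. The matrix is arbitrary, and so is the list of entries requested from the first arrival, the second arrival, and so on. These lists may be chosen with full knowledge of the matrix. Only the matching between lists and columns is random. We first treat sequences of columns with a property that we call $\alpha$-diversity. We then show that the columns of every low-rank matrix split into logarithmically many diverse classes. This has three applications.

\begin{enumerate}
\item \textbf{Collaborative filtering with the square loss.} For any matrix with entries in $[-1,1]$, whether or not it is close to low rank, the expected regret against rank $r$ is $O(r(m+n)\log^4(mn))$. In the batch setting this gives excess risk $\tilde O(r(m+n)/T)$ under any sampling distribution, if the columns are randomly labeled. Efficient estimators with this rate were known for uniform, product, or nearly uniform sampling \citep{KLT,NW,Klopp}. The efficient guarantees for arbitrary distributions decay as $T^{-1/2}$ \citep{SS,HKS}.

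\item \textbf{Completion down to the noise level.} For any bounded matrix of rank $r$, all but $O(r(m+n)\log^4(mn/\varepsilon))$ predictions are within $\varepsilon$ of the truth, in expectation. With noise of size $\sigma$, the squared errors, truncated at $\sigma^2$, sum to $\tilde O(\sigma^2r(m+n))$. The theory of exact completion \citep{CR}, including the recent optimal bounds of \citet{Hariri} and \citet{Yan}, assumes incoherence and uniform sampling. \citet{Kelner} drop incoherence and recover most rows and columns, still under uniform sampling. Results for deterministic patterns cover good expanders \citep{BJ}, dense patterns \citep{Chatterjee}, and additive or rank-one matrices \citep{CXY}. Others characterize when the completion is determined, without an efficient algorithm for finding it \citep{PBN}. \citet{KS} process columns sequentially, as we do, but their learner chooses its observations and may read a column in full.

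\item \textbf{Multi-task regression.} A request may be any linear functional of the current column. The columns are then $n$ regression tasks in $\R^m$ that lie in an unknown subspace of dimension $r$. When $n\ge m$, we need $\tilde O(r)$ examples per task, for arbitrary covariates that may differ from task to task. Earlier fast rates use nonconvex empirical risk minimization \citep{Du}, or Gaussian-like covariates and well-conditioned tasks \citep{TJJ,TJNO}. Earlier efficient methods for general covariates have square-root rates \citep{BHKL,Denevi}.
\end{enumerate}

To our knowledge, none of these three bounds was known to be attainable in polynomial time. The regret and mistake bounds are optimal up to logarithmic factors. We stress that our online model is more restrictive than that of \citet{HKS}, whose adversary may interleave the columns and involves no randomness. We do not obtain the fast rate in that model.

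The algorithm runs ridge regression on each column, with a regularization matrix learned from the earlier columns. Learning such a matrix goes back at least to \citet{AEP}. Our update contains a space dilation step in the sense of \citet{Shor}, normalized as in the estimator of \citet{Tyler}. The splitting of the columns adapts the outlier removal argument of \citet{BFKV} and \citet{DV}. The new ingredient is a contraction step along the measured directions, together with a proof that the dilation pays for it. This proof does not involve the scale of the remaining error, which is why the accuracy enters our bounds only through a logarithm.

\section{Problem statements and main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $Y$, the $k$-th column is $Y_k$, and $Y_C$ consists of the columns indexed by $C$. Logarithms are natural.

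It is convenient to work with the logarithmic loss, from which we will derive the guarantees for the other losses.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\centerline{\textbf{Online Column Prediction}}\smallskip
\textbf{parameters:} $m,n,T\ge1$ and $B\ge\sigma>0$\\
\textbf{for} $j=1,\dots,n$\\
\hspace*{1.5em}a design $A_j\in\R^{T_j\times m}$ is chosen, with rows $a_{jt}$ of norm at most $1$\\
\hspace*{1.5em}a label vector $y_j\in\R^{T_j}$ is drawn\\
\hspace*{1.5em}\textbf{for} $t=1,\dots,T_j$\\
\hspace*{3em}the learner sees $a_{jt}$ and announces a density $p_{jt}$ on $\R$\\
\hspace*{3em}the learner sees $y_{jt}$ and pays $-\log p_{jt}(y_{jt})$
\end{minipage}}
\end{center}

We require $\sum_jT_j\le T$, and we assume that the labels have finite variance. Requesting an entry corresponds to taking $a_{jt}$ to be a standard basis vector. A vector $w\in\R^m$ predicts the Gaussian density $N(a_{jt}^\top w,\sigma^2)$, so the regret on column $j$ against $w$ is
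\[
\Reg_j(w):=-\sum_{t}\log p_{jt}(y_{jt})-\frac{\|y_j-A_jw\|^2}{2\sigma^2}-\frac{T_j}{2}\log(2\pi\sigma^2).
\]
The parameter $\sigma$ is the accuracy at which we compete. The labels need not be Gaussian. Throughout,
\[
\Lambda:=2\log(2mnTB/\sigma)>1 .
\]

Let $(\F_j)$ be a filtration such that the earlier columns and the design $A_j$ are $\F_j$-measurable.

\begin{Def}[$\alpha$-diversity]
Let $U\in\R^{m\times r}$ be fixed, and let $v_1,\dots,v_n$ be random vectors in the unit ball of $\R^r$. The sequence $(Uv_j)$ is $\alpha$-diverse if, for every $j$,
\[
\E[v_jv_j^\top\mid\F_j]\succeq\alpha I
\qquad\text{and}\qquad
\E[(y_j-A_jUv_j)v_j^\top\mid\F_j]=0 .
\]
\end{Def}

For example, a uniformly random unit vector $v_j$ and independent noise of mean zero give $\alpha=1/r$. The definition places no condition on $U$ or on the designs. In particular, $A_j$ may depend on $U$ and on the past.

\begin{Thm}\label{thm:diverse}
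For every $\alpha\in(0,1]$ there is an efficient algorithm such that every $\alpha$-diverse sequence with $\|U\|_F\le B$ satisfies
\[
\E\sum_{j=1}^n\Reg_j(Uv_j)\ \le\ 4+\frac{8\Lambda(m\Lambda+n)}{\alpha}.
\]
\end{Thm}

Our main theorem replaces diversity by random order.

\begin{Def}[Random order model]
An adversary fixes designs $A_1,\dots,A_n$ and a matrix $Y\in\R^{m\times n}$ whose columns have norm at most $B$. A permutation $\pi$ of $[n]$ is then drawn uniformly at random, and $y_j=A_jY_{\pi(j)}+\zeta_j$. The noise vectors $\zeta_j$ have mean zero and are independent of each other and of $\pi$. They may be identically zero.
\end{Def}

This model includes columns drawn independently from any distribution on the ball of radius $B$.

\begin{Thm}\label{thm:main}
There is an efficient algorithm with the following guarantee in the random order model. Let $S\subseteq[n]$, and let $M\in\R^{m\times n}$ have rank at most $r\ge1$ and columns of norm at most $B$. Put $\Delta:=\max_{j\in[n],\,k\in S}\|A_j(Y_k-M_k)\|^2/\sigma^2$. Then
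\[
\E\sum_{j:\ \pi(j)\in S}\Reg_j(M_{\pi(j)})\ =\ O\big(r(m+n+\Delta)\Lambda^4\big).
\]
The algorithm does not know $r$, $S$ or $\Delta$.
\end{Thm}

The set $S$ and the matrix $M$ are fixed before $\pi$ is drawn. In our applications $\Delta\le m$. Because $S$ is arbitrary, any number of corrupted columns can be present without harming the predictions on the remaining ones.

\subsection{Collaborative filtering with the square loss}

Here $Y\in[-1,1]^{m\times n}$ is arbitrary, there is no noise, and each request is an entry. Write $(i_t,j_t)$ for the request in round $t$, so that $j_1\le j_2\le\cdots$. The learner outputs a number $\hat y_t$ and then sees $y_t=Y(i_t,\pi(j_t))$.

\begin{Cor}\label{cor:square}
There is an efficient algorithm such that, for every $r\ge1$ and every $M\in[-1,1]^{m\times n}$ of rank at most $r$,
\[
\E\sum_{t}\Big[(\hat y_t-y_t)^2-\big(M(i_t,\pi(j_t))-y_t\big)^2\Big]\ =\ O\big(r(m+n)\log^4(2mn)\big).
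\]
\end{Cor}

\subsection{Completion down to the noise level}

We say that the noise has \emph{level at most $\sigma$} if its coordinates $\zeta_{jt}$ are independent and satisfy $\E\exp(s\zeta_{jt})\le\exp(s^2\sigma^2/4)$ for all $s\in\R$.

\begin{Cor}\label{cor:noise}
Consider the random order model with arbitrary designs and noise of level at most $\sigma$. There is an efficient algorithm such that, whenever $Y_S$ has rank at most $r\ge1$,
\[
\E\sum_{j:\ \pi(j)\in S}\ \sum_t\min\big\{(\hat y_{jt}-a_{jt}^\top Y_{\pi(j)})^2,\ \sigma^2\big\}\ =\ O\big(\sigma^2r(m+n)\Lambda^4\big).
\]
\end{Cor}

Without noise we may choose any $\sigma=\varepsilon\le B$. If $Y$ has rank $r$, the expected number of errors larger than $\varepsilon$ is then $O(r(m+n)\log^4(2mnTB/\varepsilon))$.

The next result shows that Corollaries~\ref{cor:square} and~\ref{cor:noise} are tight up to logarithmic factors. It also shows that the truncation at $\sigma^2$ cannot be removed when $\sigma$ is small.

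\begin{Thm}\label{thm:lb}
Let $r\le\min\{m,n\}$ and $T=r\max\{m,n\}$. For every learner in the random order model, there are a matrix $Y\in\{-1,0,1\}^{m\times n}$ of rank at most $r$ and $T$ noiseless entry requests on which the expected number of errors of size at least $1$ is at least $T/6$.
\end{Thm}

\subsection{Multi-task regression}

Corollary~\ref{cor:noise} already covers regression tasks that arrive in random order. Theorem~\ref{thm:diverse} lets an adaptive adversary choose the tasks as well, subject to a random perturbation.

\begin{Cor}\label{cor:smooth}
Fix $U\in\R^{m\times r}$ with $\|U\|_F\le B/2$, and fix $\gamma\in(0,1]$. For each $j$, an adversary who knows $U$ and the past chooses $A_j$ and a vector $\bar v_j$ in the unit ball of $\R^r$. The task is $w_j=U(\bar v_j+\gamma u_j)$, where $u_j$ is a fresh uniformly random unit vector. The labels are $A_jw_j$ plus fresh noise of level at most $\sigma$. Given $r$ and $\gamma$, an efficient algorithm achieves
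\[
\E\sum_{j,t}\min\big\{(\hat y_{jt}-a_{jt}^\top w_j)^2,\ \sigma^2\big\}\ =\ O\big(\sigma^2\gamma^{-2}r(m+n)\Lambda^2\big).
\]
\end{Cor}

\subsection{The batch setting}

In the batch setting the order of the requests plays no role. Let $\mathcal D$ be any unknown distribution over requests $(a,j)$ with $\|a\|\le1$ and $j\in[n]$. It may depend on $Y$, but not on $\pi$. The learner receives $T$ independent requests with labels $a^\top Y_{\pi(j)}+\zeta$, and is tested on one more.

\begin{Cor}\label{cor:batch}
In the setting of Corollary~\ref{cor:square}, an efficient learner has expected excess square loss $O(r(m+n)\log^4(2mn)/T)$. In the setting of Corollary~\ref{cor:noise} with $S=[n]$, an efficient learner has
\[
\E\min\big\{(\hat y-a^\top Y_{\pi(j)})^2,\ \sigma^2\big\}=O\big(\sigma^2r(m+n)\Lambda^4/T\big).
\]
If $j$ is uniform and independent of $a$ under $\mathcal D$, both bounds also hold for every fixed matrix, with no permutation.
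\end{Cor}

\section{The Algorithm for Online Column Prediction}\label{sec:alg}

This section proves Theorem~\ref{thm:diverse}. We first recall how to predict a single column, and then describe how the learner passes from one column to the next.

\subsection{Predicting one column}

Let $\Omega\succ0$ be an $m\times m$ matrix. The \emph{$\Omega$-forecaster} announces the Bayesian predictive densities of the model $w\sim N(0,\sigma^2\Omega^{-1})$, $y\sim N(Aw,\sigma^2I)$. This is the standard Bayesian form of online ridge regression \citep{Vovk,KN}. By the chain rule, the product of its densities is the density of $N(0,\sigma^2(I+A\Omega^{-1}A^\top))$ at $y$. Hence, if column $j$ is predicted with $\Omega_j$, then for all labels and all $w$,
\begin{equation}\label{eq:split}
\Reg_j(w)=\frac{q_j(w)}{2\sigma^2}+\frac{D_j}{2},
\end{equation}
where
\[
K_j:=A_j\Omega_j^{-1}A_j^\top,\qquad
q_j(w):=y_j^\top(I+K_j)^{-1}y_j-\|y_j-A_jw\|^2,\qquad
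D_j:=\log\det(I+K_j).
\]
The first term of (\ref{eq:split}) is small when the ellipsoid $\{w:w^\top\Omega_jw\le\sigma^2\}$ contains the comparator. The second is small when this ellipsoid is thin in most of the measured directions.

\subsection{Updating the ellipsoid}

\begin{algorithm}[H]
\caption{Contract and Dilate}\label{alg:cd}
\begin{algorithmic}[1]
\STATE Input: $\eta\in(0,1]$. Set $\lambda=\sigma^2/((n+1)B^2)$ and $\Omega_1=\lambda I$.
\FOR{$j=1,\dots,n$}
\STATE Predict column $j$ with the $\Omega_j$-forecaster.
\STATE Let $H_j=A_j^\top(I+K_j)^{-1}A_j$, \ $g_j=A_j^\top(I+K_j)^{-1}y_j$, \ and $s_j=g_j^\top\Omega_j^{-1}g_j$.
\STATE Update $\displaystyle\Omega_{j+1}=\Omega_j+\lambda I+\eta H_j-\frac{g_jg_j^\top}{2s_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $g_j=0$, every fraction with denominator $s_j$ is read as zero. The term $\eta H_j$ contracts the ellipsoid along the measured directions. The last term dilates it along the ridge estimate $\Omega_j^{-1}g_j$.

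We bound the two terms of (\ref{eq:split}) with two potentials. Both of the following lemmas hold for all designs and labels, with no randomness. The first uses the volume of the ellipsoid.

\begin{Lem}\label{lem:volume}
For all $j$ we have $\Omega_j\succeq\lambda I$ and $D_j\le m\Lambda$. Moreover,
\[
\sum_{j=1}^nD_j\le\frac{4\Lambda(m\Lambda+n)}{\eta}.
\]
\end{Lem}
\begin{proof}
By Cauchy--Schwarz, $g_jg_j^\top/s_j\preceq\Omega_j$. Thus $\Omega_{j+1}\succeq\Omega_j/2+\lambda I$, and $\Omega_j\succeq\lambda I$ follows by induction. Note that $\|A_j\|^2\le T_j$ and that
\[
n+1+T/\lambda\le4nTB^2/\sigma^2\le e^\Lambda .
\]
Therefore $K_j$ has at most $m$ nonzero eigenvalues $\kappa$, and each satisfies $\log(1+\kappa)\le\Lambda$. This gives $D_j\le m\Lambda$.

Let $\Pi_j=\Omega_j^{-1/2}H_j\Omega_j^{-1/2}$. Its nonzero eigenvalues are the numbers $\kappa/(1+\kappa)$. Since
\[
\log(1+\kappa)\le\frac{\kappa}{1+\kappa}\big(1+\log(1+\kappa)\big),
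\]
we have $D_j\le2\Lambda\,\Tr\,\Pi_j$.

Put $z=\Omega_j^{-1/2}g_j/\sqrt{s_j}$, so that $\|z\|\le1$. Dropping the term $\lambda I$ from the update gives
\begin{align*}
\frac{\det\Omega_{j+1}}{\det\Omega_j}
&\ge\det\big(I+\eta\Pi_j-\tfrac12zz^\top\big)\\
&=\det(I+\eta\Pi_j)\big(1-\tfrac12z^\top(I+\eta\Pi_j)^{-1}z\big)
\ \ge\ \tfrac12\det(I+\eta\Pi_j).
\end{align*}
As $\log(1+x)\ge x/2$ on $[0,1]$, the value of $\log\det\Omega_j$ increases by at least $\frac\eta2\Tr\,\Pi_j-1$ at step $j$. On the other hand, $H_j\preceq T_jI$, so $\Omega_{n+1}\preceq((n+1)\lambda+T)I\preceq e^\Lambda\Omega_1$. The total increase is thus at most $m\Lambda$. We conclude that $\sum_j\Tr\,\Pi_j\le2(m\Lambda+n)/\eta$, which proves the lemma.
\end{proof}

The second potential measures how well the ellipsoid contains the columns of $U$.

\begin{Lem}\label{lem:potential}
Fix $U\in\R^{m\times r}$, and let $\Phi_j=\Tr(U^\top\Omega_jU)$ and $h_j=\Tr(U^\top H_jU)$. For every $v$ with $\|v\|\le1$ and every $\chi\in\{0,1\}$,
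\[
\chi\,q_j(Uv)\ \le\ 8\big(\Phi_j-\Phi_{j+1}+\lambda\|U\|_F^2\big)+8\eta h_j-2\chi\,g_j^\top Uv .
\]
\end{Lem}
\begin{proof}
The update rule gives
\begin{equation}\label{eq:drop}
8\big(\Phi_j-\Phi_{j+1}+\lambda\|U\|_F^2\big)+8\eta h_j=\frac{4\|U^\top g_j\|^2}{s_j}\ \ge\ 0 .
\end{equation}
This settles the case $\chi=0$.

For $\chi=1$, omit the index $j$ and put $c=(I+K)^{-1}y$ and $\xi=y-AUv$. Then $g=A^\top c$ and $s=c^\top Kc$. We can write $y^\top c$ both as $\|c\|^2+s$ and as $g^\top Uv+c^\top\xi$. Subtracting the first expression from twice the second,
\[
y^\top c=2g^\top Uv+2c^\top\xi-\|c\|^2-s\ \le\ 2g^\top Uv+\|\xi\|^2-s .
\]
That is, $q(Uv)\le2g^\top Uv-s$. Consequently
\[
q(Uv)+2g^\top Uv\ \le\ 4\|U^\top g\|-s\ \le\ \frac{4\|U^\top g\|^2}{s},
\]
where the last step is $(2\|U^\top g\|-s)^2\ge0$. Combine this with (\ref{eq:drop}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diverse}}

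Run Algorithm~\ref{alg:cd} with $\eta=\alpha/4$. The matrices $A_j$, $K_j$ and $H_j$ are $\F_j$-measurable. The two conditions of diversity therefore give
\begin{align*}
\E[g_j^\top Uv_j\mid\F_j]
&=\Tr\Big(U^\top A_j^\top(I+K_j)^{-1}\,\E[y_jv_j^\top\mid\F_j]\Big)\\
&=\Tr\Big(U^\top H_jU\ \E[v_jv_j^\top\mid\F_j]\Big)\ \ge\ \alpha h_j .
\end{align*}
Apply Lemma~\ref{lem:potential} with $\chi=1$. Its last two terms have a sum of nonpositive expectation, and the first term telescopes. Since $\Phi_1=\lambda\|U\|_F^2$ and $\Phi_{n+1}\ge0$,
\[
\E\sum_jq_j(Uv_j)\le8(n+1)\lambda\|U\|_F^2\le8\sigma^2 .
\]
The theorem follows from (\ref{eq:split}) and Lemma~\ref{lem:volume}.\qed

\section{Decomposition Proofs}\label{sec:decomp}

The columns of a general low-rank matrix are not diverse, because some directions may occur in very few of them. We split the columns into classes that are diverse separately. A class containing a fraction $p$ of the columns will have $\alpha\approx p/r$. It needs a slow contraction rate, and the bound of Lemma~\ref{lem:volume} grows by a factor $1/p$. However, the slow learner is charged on only a fraction $p$ of the columns, and the two factors cancel.

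\subsection{Splitting the columns}

\begin{Lem}\label{lem:classes}
Let $M\in\R^{m\times n}$ have rank at most $r$ and columns of norm at most $B$. Let $\delta>0$ and $\rho\ge4r\log(1+nB^2/\delta^2)$. Every $S\subseteq[n]$ can be partitioned into at most $1+\log_2n$ classes with the following property. For each class $C$ there is an orthogonal projection $P$ on $\R^C$, of rank at most $r$, such that
\[
\max_{k\in C}P(k,k)\le\rho/|C|\qquad\text{and}\qquad\|M_C(I-P)\|\le\delta .
\]
\end{Lem}
\begin{proof}
It suffices to find one class $C\subseteq S$ with $|C|>|S|/2$, since we can then repeat the argument on $S\setminus C$. For $C\subseteq S$ and $k\in C$, define
\[
f(C)=\log\det(I+M_CM_C^\top/\delta^2),\qquad
\ell_k(C)=M_k^\top(M_CM_C^\top+\delta^2I)^{-1}M_k .
\]
We have $0\le f\le\rho/4$. The matrix determinant lemma gives
\[
f(C\setminus\{k\})=f(C)+\log(1-\ell_k(C))\le f(C)-\ell_k(C).
\]
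Start from $C=S$, and repeatedly delete an index with $\ell_k(C)>\rho/(2|S|)$ as long as one exists. Each deletion lowers $f$ by more than $\rho/(2|S|)$, so there are fewer than $|S|/2$ deletions.

For the final set $C$, let $P$ project onto the right singular vectors of $M_C$ with singular value at least $\delta$. Then $\|M_C(I-P)\|\le\delta$ and $P\preceq2M_C^\top(M_CM_C^\top+\delta^2I)^{-1}M_C$. Hence $P(k,k)\le2\ell_k(C)\le\rho/|C|$.
\end{proof}

We also use the matrix Chernoff bound for sampling without replacement.

\begin{Lem}[{\citealp[Theorem 2.2]{Tropp}}]\label{lem:chernoff}
Let $X$ be the sum of a fixed number of matrices drawn uniformly without replacement from a finite list of $d\times d$ positive semidefinite matrices of norm at most $1$. If $\E X=\mu I$, then
\[
\Pr[\lambda_{\min}(X)\le\mu/2]\le de^{-\mu/8}\qquad\text{and}\qquad\Pr[\lambda_{\max}(X)\ge2\mu]\le de^{-\mu/3}.
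\]
\end{Lem}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The algorithm.}
Let $L=\lceil\log_2(384\,mn\Lambda)\rceil$. We run $L$ copies of Algorithm~\ref{alg:cd}, with $\eta=2^{-1},\dots,2^{-L}$, and one \emph{static} copy that always uses $\Omega=\lambda I$. Every copy sees every column. Within a column we announce the Bayesian mixture of the $L+1$ forecasters, starting afresh from the uniform prior. The product of the announced densities is the average of the copies' products. So, on each column and for all labels, our regret exceeds that of any copy by at most $\log(L+1)$.

In the analysis we may therefore assign each column to a copy, in a way that depends on $\pi$, at a total cost of $n\log(L+1)=O(n\Lambda)$.

Assume without loss of generality that $r\le m$. Set
\[
\delta=\frac{\sigma^2}{5BTn},\qquad\rho=12r\Lambda .
\]
Since $\log(1+nB^2/\delta^2)\le5\log(2nTB/\sigma)\le3\Lambda$, Lemma~\ref{lem:classes} applies to $M$ and $S$. It produces $O(\Lambda)$ classes. Fix one class $C$, with projection $P$, and let $\chi_j$ be the indicator of $\pi(j)\in C$. It suffices to show that the columns of this class contribute $O(\rho\Lambda(m\Lambda+n+\Delta))$ to the expected regret of their assigned copies.

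\paragraph{Step 1: a diverse comparator.}
Put $p=|C|/n$ and $\alpha=p/\rho$. Write $P=QQ^\top$, where $Q$ has orthonormal columns, and define
\[
U=\sqrt{\rho/|C|}\ Y_CQ .
\]
For $k\in C$, let $v_k$ be the $k$-th row of $Q$ multiplied by $\sqrt{|C|/\rho}$, and let $e_k=Y_k-Uv_k$. For $k\notin C$, let $v_k=0$ and $e_k=0$. (If $P=0$, then $U$ and the $v_k$ are empty, and all terms below that contain them vanish.) The vectors $e_k$ with $k\in C$ are the columns of $E:=Y_C(I-P)$. By construction,
\begin{equation}\label{eq:iso}
\|v_k\|\le1,\qquad\frac1n\sum_{k=1}^nv_kv_k^\top=\alpha I,\qquad\sum_{k=1}^ne_kv_k^\top=0,\qquad\|U\|_F^2\le\rho B^2 .
\end{equation}

We check that this comparator is almost as good as $M$. From $E=(Y-M)_C(I-P)+M_C(I-P)$ we get $\|A_jE\|_F\le\|A_j(Y-M)_C\|_F+\delta\sqrt{T_j}$. The first term on the right is at most $2B\sqrt{T_jn}$. Squaring and using the value of $\delta$ gives
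\begin{equation}\label{eq:resid}
\|A_jE\|_F^2\ \le\ \|A_j(Y-M)_C\|_F^2+\sigma^2T_j/T\ \le\ (\Delta+1)\sigma^2|C| .
\end{equation}
Each $\pi(j)$ is uniform on $[n]$, and the noise is independent of $\pi$ with mean zero. Thus
\[
\E\sum_j\chi_j\Big(\|y_j-A_jUv_{\pi(j)}\|^2-\|y_j-A_jM_{\pi(j)}\|^2\Big)
=\frac1n\sum_j\Big(\|A_jE\|_F^2-\|A_j(Y-M)_C\|_F^2\Big)\le\sigma^2 .
\]
At a cost of $1/2$ in expected regret, we may therefore compete with $Uv_{\pi(j)}$ in place of $M_{\pi(j)}$.

\paragraph{Step 2: late columns.}
Let $n_j=n-j+1$. Call position $j$ \emph{early} if $n_j\ge16\Lambda/\alpha$, and \emph{late} otherwise. Assign the late columns of the class to the static copy. The ridge regression identity
\[
y^\top(I+AA^\top/\lambda)^{-1}y=\min_w\big(\|y-Aw\|^2+\lambda\|w\|^2\big)
\]
shows that this copy has $q_j(Uv_k)\le\lambda\rho B^2\le\rho\sigma^2/n$. As in Lemma~\ref{lem:volume}, it also has $D_j\le m\Lambda$. The expected number of late columns in the class is at most $16\Lambda p/\alpha=16\rho\Lambda$. By (\ref{eq:split}), they contribute at most $\rho/2+8\rho m\Lambda^2$.

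\paragraph{Step 3: the determinant term on early columns.}
Assign the early columns of the class to the copy with $\alpha/32<\eta\le\alpha/16$. This copy exists because $1/(12mn\Lambda)\le\alpha\le1$. From now on, all quantities refer to it.

Let $\F_j$ be generated by $\pi(1),\dots,\pi(j-1)$ and $\zeta_1,\dots,\zeta_{j-1}$. Then $\Omega_j$, $H_j$ and $D_j$ are $\F_j$-measurable. Define
\[
p_j=\E[\chi_j\mid\F_j],\qquad
\Sigma_j=\E[v_{\pi(j)}v_{\pi(j)}^\top\mid\F_j],\qquad
Z_j=\E[e_{\pi(j)}v_{\pi(j)}^\top\mid\F_j].
\]
Each of these is an average over $\{\pi(j),\dots,\pi(n)\}$, which is a uniformly random subset of $[n]$ of size $n_j$. Let $G_j$ be the event that $\Sigma_j\succeq\frac\alpha2I$ and $p_j\le2p$. For early $j$ we have $n_jp\ge n_j\alpha\ge16\Lambda$, so (\ref{eq:iso}) and Lemma~\ref{lem:chernoff} give
\begin{equation}\label{eq:bad}
\Pr[G_j^c]\le(r+1)e^{-2\Lambda}\le e^{-\Lambda}\le\min\Big\{\frac1n,\ \frac{\sigma^2}{TB^2}\Big\}.
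\end{equation}
By Lemma~\ref{lem:volume} and the inequality $p/\eta\le32\rho$,
\[
\E\sum_{j\text{ early}}\chi_jD_j=\E\sum_{j\text{ early}}p_jD_j
\le2p\,\E\sum_{j=1}^nD_j+m\Lambda
\le256\rho\Lambda(m\Lambda+n)+m\Lambda .
\]

\paragraph{Step 4: the quadratic term on early columns.}
We have $\E[y_jv_{\pi(j)}^\top\mid\F_j]=A_j(U\Sigma_j+Z_j)$, and $v_{\pi(j)}=0$ when $\chi_j=0$. Since $h_j=\|(I+K_j)^{-1/2}A_jU\|_F^2$, Cauchy--Schwarz yields
\begin{align*}
\E[\chi_j\,g_j^\top Uv_{\pi(j)}\mid\F_j]
&=\Tr(U^\top H_jU\,\Sigma_j)+\Tr\big(U^\top A_j^\top(I+K_j)^{-1}A_jZ_j\big)\\
&\ge\frac\alpha2h_j\mathbf 1_{G_j}-\sqrt{h_j}\,\|A_jZ_j\|_F\\
&\ge\frac\alpha2h_j\mathbf 1_{G_j}-\frac\alpha4h_j-\frac1\alpha\|A_jZ_j\|_F^2 .
\end{align*}
The early positions form an initial segment of $[n]$. Summing Lemma~\ref{lem:potential} over them and using $8\eta\le\alpha/2$, we obtain
\begin{equation}\label{eq:three}
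\E\sum_{j\text{ early}}\chi_jq_j(Uv_{\pi(j)})
\le8(n+1)\lambda\|U\|_F^2+\alpha\sum_{j\text{ early}}\E[h_j\mathbf 1_{G_j^c}]+\frac2\alpha\sum_{j=1}^n\E\|A_jZ_j\|_F^2 .
\end{equation}
The first term is at most $8\rho\sigma^2$ by (\ref{eq:iso}). The second is at most $\rho\sigma^2$, by (\ref{eq:bad}) and the bound $h_j\le T_j\rho B^2$.

For the third term, $A_jZ_j$ is the mean of $n_j$ draws without replacement from the list $(A_je_kv_k^\top)_{k\in[n]}$. By (\ref{eq:iso}) this list sums to zero, so two distinct draws have a nonpositive expected inner product. Using (\ref{eq:resid}),
\[
\E\|A_jZ_j\|_F^2\le\frac1{n_jn}\sum_k\|A_je_k\|^2\|v_k\|^2\le\frac{(\Delta+1)\sigma^2p}{n_j}.
\]
Since $\sum_j1/n_j\le1+\log n\le\Lambda$, the third term is at most $2(\Delta+1)\rho\sigma^2\Lambda$. Thus the right side of (\ref{eq:three}) is $O((\Delta+1)\rho\sigma^2\Lambda)$.

By (\ref{eq:split}), Steps 1--4 bound the contribution of the class by $O(\rho\Lambda(m\Lambda+n+\Delta))$, as required.\qed

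\section{From Densities to Point Predictions}\label{sec:point}

Every density announced above is the convolution of $N(0,\sigma^2)$ with a distribution $\nu$, the posterior law of $a_{jt}^\top w$. This $\nu$ is a mixture of at most $L+1$ Gaussians. The regret of such a density against a value $\mu$, on the label $y$, is
\[
R(\mu,y):=-\log\int\exp\Big(\frac{(y-\mu)^2-(y-\theta)^2}{2\sigma^2}\Big)\,d\nu(\theta).
\]
The quantity $\Reg_j(w)$ is the sum of these terms over the rounds of column $j$, with $\mu=a_{jt}^\top w$. The following two conversions are standard; for the first, see \citet{KW}.

\begin{Lem}\label{lem:point}
\emph{(a)} Let $\sigma=2$, and let $\hat y$ be the mean under $\nu$ of $\theta$ clipped to $[-1,1]$. Then $(\hat y-y)^2-(\mu-y)^2\le8R(\mu,y)$ for all $y\in[-1,1]$ and all $\mu$.

\emph{(b)} Let $\hat y$ be a median of $\nu$, and let $\zeta$ be noise of level at most $\sigma$. Then $\min\{(\hat y-\mu)^2,\sigma^2\}\le10\sigma^2\,\E_\zeta R(\mu,\mu+\zeta)$ for all $\mu$.
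\end{Lem}
\begin{proof}
(a) For $y\in[-1,1]$, the function $\theta\mapsto\exp(-(y-\theta)^2/8)$ is concave on $[-1,1]$, and clipping $\theta$ does not decrease it. Jensen's inequality gives $\exp(-(y-\hat y)^2/8)\ge\int\exp(-(y-\theta)^2/8)\,d\nu$. Take logarithms.

(b) Write $x=\theta-\mu$. The integrand in $R(\mu,\mu+\zeta)$ is $\exp(\zeta x/\sigma^2-x^2/(2\sigma^2))$, and its expectation is at most $\exp(-x^2/(4\sigma^2))$. By Jensen's inequality,
\[
\E_\zeta R(\mu,\mu+\zeta)\ge-\log\int e^{-x^2/(4\sigma^2)}d\nu
\ge\int\big(1-e^{-x^2/(4\sigma^2)}\big)d\nu
\ge\frac15\int\min\Big\{\frac{x^2}{\sigma^2},1\Big\}d\nu .
\]
At least half of the mass of $\nu$ satisfies $|x|\ge|\hat y-\mu|$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Answer a repeated request with its known label. Such rounds have nonpositive regret. At most $mn$ requests remain. Apply Theorem~\ref{thm:main} to them with $T=mn$, $\sigma=2$, $B=2\sqrt m$ and $S=[n]$. Each design now consists of distinct standard basis vectors, so $\Delta\le m$. Finish with Lemma~\ref{lem:point}(a).
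\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Apply Theorem~\ref{thm:main} with $M$ equal to $Y$ on $S$ and zero elsewhere, so that $\Delta=0$. In each round, condition on $\pi$ and on the earlier noise, and use Lemma~\ref{lem:point}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Write $w_j=(2U)v_j$ with $v_j=(\bar v_j+\gamma u_j)/2$. This sequence is $\alpha$-diverse for $\alpha=\gamma^2/(4r)$. Apply Theorem~\ref{thm:diverse} and Lemma~\ref{lem:point}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Put the $T$ training requests and the test request in uniformly random order, and then sort them stably by column. Run the online algorithm, with horizon $T+1$, until it reaches the test request, and output its prediction. The test label is not used. The sorted list is independent of $\pi$, so the online bound holds conditionally on this list. Given the list, the position of the test request is uniform. The expected test quantity is therefore the expected online total divided by $T+1$.

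If $j$ is uniform and independent of $a$, the learner can relabel the columns by a random permutation of its own. This leaves $\mathcal D$ unchanged and produces an instance of the random order model.
\end{proof}

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{thm:lb}}

We choose $Y$ at random. On an entry that is a uniform sign independent of the past, any learner errs by at least $1$ with probability at least $1/2$. It suffices to arrange that $T/3$ such entries are requested in expectation. Some fixed $Y$ then attains the bound.

If $n\ge m$, fill the first $r$ rows with independent signs and the other rows with zeros. Request the first $r$ entries of every column. All $T$ labels are independent signs.

If $m>n$, draw $r$ independent vectors from $\{-1,1\}^m$. Use each of them for at least $\lfloor n/r\rfloor\ge n/(2r)$ columns. Request all entries of the first $r$ arriving columns. Each vector appears among these columns with probability at least $1-(1-\frac1{2r})^r\ge\frac13$, and its first appearance consists of $m$ fresh signs.\qed

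\subsection{Decomposable classes do not admit the fast rate}

Following \citet{HKS}, a rectangular matrix $W$ is $(\beta,\tau)$-decomposable if $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ is a difference of two positive semidefinite matrices whose diagonal entries are at most $\beta$ and whose traces sum to at most $\tau$. The $n\times n$ sign matrices of rank one are $(1,2n)$-decomposable, and Corollary~\ref{cor:square} gives regret $\tilde O(n)$ against them. The full decomposability class behaves differently, even in our model.

\begin{Thm}\label{thm:convex}
In the setting of Corollary~\ref{cor:square} with $m=n$, suppose that every entry is requested once. For every learner there are a matrix $Y$ and a $(1,2n)$-decomposable $W\in[-1,1]^{n\times n}$ such that the expected square-loss regret against $W$ is at least $n^{3/2}/\sqrt2$.
\end{Thm}
\begin{proof}
Let $Y$ consist of independent signs. Every learner then has expected loss at least $n^2$. The trace norm of $Y$ is at most $\sqrt n\,\|Y\|_F=n^{3/2}$. \citet{HKS} prove that a matrix in $[-1,1]^{m\times n}$ of trace norm at most $\tau$ is $(\sqrt{m+n},2\tau)$-decomposable. Hence $W=Y/\sqrt{2n}$ is $(1,2n)$-decomposable. Its loss is $n^2(1-1/\sqrt{2n})^2\le n^2-n^{3/2}/\sqrt2$. Some fixed $Y$ attains at least the average regret.
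\end{proof}

\section{Implementation Details}

The $\Omega_j$-forecaster keeps the inverse of $\Omega_j+\sum_ta_{jt}a_{jt}^\top$, with the sum taken over the requests seen so far in the column. A rank-one update maintains this inverse in $O(m^2)$ operations per round. At the end of the column, let $\hat w_j=(\Omega_j+A_j^\top A_j)^{-1}A_j^\top y_j$ be the ridge estimate. The identity $A_j^\top(I+K_j)^{-1}=\Omega_j(\Omega_j+A_j^\top A_j)^{-1}A_j^\top$ gives
\[
g_j=\Omega_j\hat w_j,\qquad s_j=\hat w_j^\top\Omega_j\hat w_j,\qquad H_j=\Omega_j-\Omega_j(\Omega_j+A_j^\top A_j)^{-1}\Omega_j .
\]
Algorithm~\ref{alg:cd} therefore uses $O(m^2T+m^3n)$ arithmetic operations and stores $O(m^2)$ numbers. Every matrix that it inverts has condition number at most $2e^\Lambda$. The algorithm of Theorem~\ref{thm:main} runs $O(\log(2mn\Lambda))$ copies. The point predictions of Lemma~\ref{lem:point} are one-dimensional computations with the Gaussian distribution function.

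Limited interleaving of the columns is also allowed. Suppose that the schedule is fixed in advance, and that at most $b$ columns are in progress at any time. Divide the positions into $b$ groups, each consisting of columns with disjoint time spans, and run a separate learner on each group. Given the set of columns that a group receives, their order is uniformly random. Theorem~\ref{thm:main} then gives total regret $O(r(bm+n+b\Delta)\Lambda^4)$.

\section{Conclusions}

When the columns arrive in random order, low-rank matrices can be predicted in polynomial time at nearly the rate given by counting parameters. This holds for every pattern of measurements and at every accuracy. Randomness is used to prevent the adversary from matching a design to the particular column that it measures.

Several questions remain. We do not know whether the online bounds survive arbitrary interleaving of the columns. Our analysis needs each column to be fresh when it updates the ellipsoid, and this fails if the adversary keeps returning to old columns. We also do not know how to treat general exp-concave losses, because our proof uses the fact that $g_j$ is linear in the labels. Finally, we have not tried to optimize the power of the logarithm in Theorem~\ref{thm:main}.

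\end{document}
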